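# A Short Proof of the Error Bound for Group-Sparse Transfer Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Zhao, Bastani and Bastani showed that a low-rank factor can be learned from very little data if it differs in only a few rows from a factor for which data is plentiful. We give a short, self-contained proof of their finite-sample bound. It treats both stages of their estimator with one algebraic identity and one exponential moment bound, and uses no Hessian analysis, covering numbers, or imported lemmas. The resulting bound has smaller constants, a smaller failure probability, and fewer assumptions. We also repair the last step of the original argument, which changes the rotation used to measure the error. This step costs a factor depending on the coherence of the target, and we show that the factor cannot be removed.

## 1. Introduction

Good word embeddings require a large corpus, which specialized domains often lack. Transfer learning compensates by combining a small *gold* dataset from the target domain with a large *proxy* dataset from a related one. Xu et al. (2021), henceforth XZBB, consider the case where only $s$ of the $d$ words change their embeddings. They fit the proxy embeddings by least squares, and then fit the gold embeddings with a group-sparse penalty on the change. Their main result (Theorem 3, stated in full as Theorem 6) shows that $n_g$ gold observations contribute an error of order $s\sqrt{\log d/n_g}$. The bound for gold data alone is of order $d/\sqrt{n_g}$.

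In this paper, we give a simpler proof. The starting point is the matrix form of the difference of two squares:

$$VV^T-UU^T=\tfrac12(W+W^T),\qquad W=(V-U)(V+U)^T.$$

If $U$ is the truth and $V$ is an estimate, the noise enters the loss only through one inner product with $W$. In the first stage, we bound this inner product using the low rank of $W$. In the second, we bound it row by row. A single moment bound controls all the random quantities that arise.

Our argument proves XZBB's Theorem 6 in a stronger form. Their Theorem 3 restates that bound after realigning the estimate, on the premise that realignment cannot increase the error. This premise is incorrect, because the new rotation is optimal for a different norm. We prove their Theorem 3 with the coherence of the target included in the implied constant, and we give an example showing that the statement is false otherwise.

**Related work.** The closest work is XZBB, to whom the model, the estimator, the compatibility condition and the rate are due. Their proof draws on the landscape analysis of Ge et al. (2017), the covering bound of Candès & Plan (2011), and the tail inequality of Hsu et al. (2012). We keep their way of splitting the gold noise into row terms and entry terms. Their extended version (arXiv:2104.08928) also analyzes local minima and, like us, allows a second free parameter in the bound. We address the conference theorem, which concerns global minimizers, and we follow the numbering of the conference manuscript. Recent work treats other transfer models, including low-rank plus sparse denoising (Chen et al., 2026) and multi-output regression (Lim & Kolar, 2026). We know of no other proof of XZBB's theorem.

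Our tools have known antecedents. Comparing the objective at the estimate and at the truth is standard for the lasso and group lasso (Bühlmann & van de Geer, 2011; Lounici et al., 2011), as well as for rank-constrained least squares. Lemma 1 is a version of Lemma 5.4 of Tu et al. (2016) with a weaker constant. Lemma 2 uses the Gaussian averaging argument of Hsu et al. (2012). Averaging over a ball in place of a net comes from the PAC-Bayesian method (Catoni & Giulini, 2017; Zhivotovskiy, 2021, Section 2.1). Our contribution is to show that a few lines of each suffice for the whole theorem.

## 2. Problem Formulation

In this section, we recall the model and record the identity used in both stages.

**Notation.** For a matrix $M$, we write $M^j$ for its $j^{\text{th}}$ row, $M_J$ for the rows indexed by $J$, and $\sigma_k(M)$ for its $k^{\text{th}}$ largest singular value. We use the operator norm $\|M\|$, the Frobenius norm $\|M\|_F$ with inner product $\langle\cdot,\cdot\rangle$, and $\|M\|_{2,1}=\sum_j\|M^j\|$. If $M$ has $d$ rows, then $\|M\|_{2,1}\le\sqrt d\,\|M\|_F$.

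A random vector $w$ has *variance factor* $\Sigma\succeq0$ if $\mathbb E e^{\langle h,w\rangle}\le e^{h^T\Sigma h/2}$ for all $h$. A scalar is $\sigma$-subgaussian if it has variance factor $\sigma^2$. If the $\epsilon_i$ are independent and $\sigma$-subgaussian and the $b_i$ are fixed vectors, then $\sum_i\epsilon_ib_i$ has variance factor $\sigma^2\sum_ib_ib_i^T$.

**Matrix sensing.** Fix $A_1,\dots,A_n\in\mathbb R^{d\times d}$ and let $\mathcal A(\Theta)_i=\langle A_i,\Theta\rangle$. We observe $X=\mathcal A(U^*U^{*T})+\epsilon$, where $U^*\in\mathbb R^{d\times r}$ has rank $r$ and the $\epsilon_i$ are independent and $\sigma$-subgaussian. The loss and the symmetric noise matrix are

$$f(V)=\frac1n\|X-\mathcal A(VV^T)\|^2,\qquad G=\frac1n\sum_{i=1}^n\epsilon_i(A_i+A_i^T).$$

Given $U,V\in\mathbb R^{d\times r}$, we always write

$$D=V-U,\qquad S=V+U,\qquad W=DS^T,\qquad Z=VV^T-UU^T=\tfrac12(W+W^T).$$

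If $UU^T=U^*U^{*T}$, then $f(V)=\frac1n\|\epsilon-\mathcal A(Z)\|^2$. Expanding the square gives

$$f(V)-f(U)=\frac1n\|\mathcal A(Z)\|^2-\langle G,W\rangle.\tag{1}$$

The data determine $U^*$ only up to an orthogonal transformation, so errors are measured after alignment.

**Definition 1.** *Let $R_{(V,U)}$ be an orthogonal matrix $R$ minimizing $\|V-UR\|_F$, and let $\ell(V,U)=\|V-UR_{(V,U)}\|_{2,1}$.*

**Transfer learning.** We have a proxy instance and a gold instance of this model, marked by subscripts $p$ and $g$, with the same $r$ and $d\ge2$. The goal is to estimate $U_g^*$.

**Group sparse structure.** Let $J$ index the nonzero rows of $U_g^*-U_p^*$, and let $s=|J|\ge1$. We are given $L$ such that $\|U_g^*-U_p^*\|_{2,1}\le L$.

## 3. Group Sparse Transfer Learning

We now state XZBB's estimator and regularity conditions, followed by the error bound.

### 3.1. Estimation Procedure

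For $\lambda>0$, the two stages compute

$$\widehat U_p\in\arg\min_V f_p(V),\qquad \widehat U_g\in\underset{\|V-\widehat U_p\|_{2,1}\le2L}{\arg\min}\ f_g(V)+\lambda\|V-\widehat U_p\|_{2,1}.$$

The first stage fixes an orientation $R_p=R_{(\widehat U_p,U_p^*)}$, and the penalty passes it to the second. Thus $\widehat U_g$ estimates $U_g^*R_p$.

### 3.2. Regularity Conditions

We assume the following two conditions throughout.

**Assumption 1** (restricted well-conditionedness). *There are $0<\alpha\le\beta$ such that, whenever $\operatorname{rank}(M)\le2r$,*

$$\alpha\|M\|_F^2\le\frac1{n_p}\|\mathcal A_p(M)\|^2\le\beta\|M\|_F^2.$$

**Assumption 2** (quadratic compatibility). *There is $\kappa>0$ such that, whenever $\|\Delta_{J^c}\|_{2,1}\le7\|\Delta_J\|_{2,1}$,*

$$\kappa\|\Delta_J\|_{2,1}^2\le\frac s{n_g}\|\mathcal A_g(\Delta U_g^{*T}+U_g^*\Delta^T+\Delta\Delta^T)\|^2.$$

XZBB's Theorem 3 also requires $3\alpha>2\beta$ and $\lambda\le L\sigma_r(U_p^*)(3\alpha-2\beta)/16$. We need neither.

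### 3.3. Main Result

Fix $\delta\in(0,1)$ and let $\gamma=\max_{\|M\|_F=1}\|\mathcal A_g(M)\|^2/n_g$. XZBB's tuning parameter is $\lambda_0=\max\{\lambda_g,\lambda_p\}$, where

$$\lambda_g^2=\frac{256\gamma\sigma_g^2}{n_g}\max\left\{8L^2\log\tfrac{10d^2}\delta,\ \ \sigma_1^2(U_g^*)\Big(r+2\sqrt{r\log\tfrac{5d}\delta}+2\log\tfrac{5d}\delta\Big)\right\},$$

$$\lambda_p^2=\frac{8\beta\sigma_p^2d}{n_p}\Big(2r(2d+1)\log(36\sqrt2)+\log\tfrac{10}\delta\Big).$$

Let $\Pi$ be the orthogonal projection onto the column space of $U_g^*$, and let $\mu=\frac dr\max_j\Pi_{jj}$ be its coherence (Candès & Recht, 2009).

**Theorem 1.** *Let $\lambda=\lambda_0$. With probability at least $1-\delta$,*

$$\|\widehat U_g-U_g^*R_p\|_{2,1}\le\frac{12\lambda s}\kappa+\frac{96\lambda_p}{\alpha\sigma_r(U_p^*)}
=\mathcal O\left(\sqrt{\frac{\sigma_g^2s^2\log\frac d\delta}{n_g}}+\sqrt{\frac{\sigma_p^2s^2(d^2+d\log\frac1\delta)}{n_p}}\right),\tag{2}$$

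*where the implied constant depends only on $r,L,\alpha,\beta,\gamma,\kappa,\sigma_1(U_g^*)$ and $\sigma_r(U_p^*)$. On the same event, $\ell(\widehat U_g,U_g^*)$ is at most $1+2\sqrt{\mu r}$ times this bound.*

The left side of (2) is the quantity bounded in XZBB's Theorem 6, where it is written $\|\widehat\Delta_U-\widetilde\Delta_U\|_{2,1}$. Appendix A states our bound for general $\lambda$ and checks that it implies theirs. Appendices B and C contain the complete proof, which Table 1 compares with the original. Appendix D shows that the factor $\sqrt{\mu}$ is needed for $\ell$, and is not used in the proof.

*Table 1.* Ingredients of the two proofs.

| Step | XZBB | This paper |
|---|---|---|
| Proxy matrix error | Imported Hessian identity | Identity (1) |
| From matrices to factors | Two imported inequalities | One trace computation |
| Proxy noise | Imported covering bound, rank splitting | Lemma 2 and Jensen's inequality |
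| Gold noise | Three events, imported tail inequality | Lemma 2 |
| Feasibility of the truth | Extra event, upper bound on $\lambda$ | Triangle inequality |
| Compatibility | Two separate error derivations | One inequality, (7) |

## 4. Conclusion

The error bound for group-sparse transfer learning follows from identity (1) and one moment bound. In the orientation fixed by the proxy estimate, it holds under weaker assumptions than originally stated. After Frobenius realignment, it holds with an unavoidable coherence factor. Our argument compares objective values, so it does not replace landscape analysis in the study of local minima.

## References

Bühlmann, P. and van de Geer, S. *Statistics for High-Dimensional Data*. Springer, 2011.

Candès, E. J. and Plan, Y. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Transactions on Information Theory*, 57(4):2342–2359, 2011.

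Candès, E. J. and Recht, B. Exact matrix completion via convex optimization. *Foundations of Computational Mathematics*, 9(6):717–772, 2009.

Catoni, O. and Giulini, I. Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747, 2017.

Chen, E., Chai, J., Liu, X., and Yan, Y. Transfer denoising of low-rank plus sparse matrices under ambient and rank growth. arXiv:2601.21873, 2026.

Ge, R., Jin, C., and Zheng, Y. No spurious local minima in nonconvex low rank problems: A unified geometric analysis. In *International Conference on Machine Learning*, pp. 1233–1242, 2017.

Hsu, D., Kakade, S., and Zhang, T. A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability*, 17, 2012.

Lim, S. and Kolar, M. Joint-sparse transfer learning for high-dimensional multi-output regression. arXiv:2609.30879, 2026.

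Lounici, K., Pontil, M., van de Geer, S., and Tsybakov, A. B. Oracle inequalities and optimal inference under group sparsity. *The Annals of Statistics*, 39(4):2164–2204, 2011.

Tu, S., Boczar, R., Simchowitz, M., Soltanolkotabi, M., and Recht, B. Low-rank solutions of linear matrix equations via Procrustes flow. In *International Conference on Machine Learning*, 2016.

Xu, K., Zhao, X., Bastani, H., and Bastani, O. Group-sparse matrix factorization for transfer learning of word embeddings. In *International Conference on Machine Learning*, PMLR 139:11603–11612, 2021. Extended version: arXiv:2104.08928; *Management Science*, doi:10.1287/mnsc.2022.01740.

Zhivotovskiy, N. Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle. arXiv:2108.08198, 2021.

## A. Statement of Results

**Proxy estimator.** Let $\eta=\|\widehat U_p-U_p^*R_p\|_{2,1}$ be the first-stage error.

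**Theorem 2.** *For every $\rho>0$,*

$$P\left(\eta>\frac{4\rho}{\alpha\sigma_r(U_p^*)}\right)\le7^{rd}\exp\left(-\frac{\rho^2n_p}{8\beta\sigma_p^2d}\right).$$

**Joint estimator.** Define

$$\tau=\frac{\lambda^2n_g}{256\sigma_g^2},\qquad a=\max_{j,k}\frac1{n_g}\sum_i(A_{g,i})_{jk}^2,\qquad\Psi_j=\frac1{n_g}\sum_i(A_{g,i}^jU_g^*)^T(A_{g,i}^jU_g^*).$$

Define $\Phi_j$ like $\Psi_j$, with $A_{g,i}^T$ in place of $A_{g,i}$. Let $\mathcal M$ be the set of all the $\Psi_j$ and $\Phi_j$.

**Theorem 3.** *Let $\lambda,\rho>0$, and let $t\ge0$ satisfy $\operatorname{tr}M+2t\|M\|\le\tau$ for all $M\in\mathcal M$. Then*

$$\|\widehat U_g-U_g^*R_p\|_{2,1}\le\frac{12\lambda s}\kappa+\frac{96\rho}{\alpha\sigma_r(U_p^*)},$$

*except with probability at most*

$$7^{rd}\exp\left(-\frac{\rho^2n_p}{8\beta\sigma_p^2d}\right)+2d^2e^{-\tau/(8L^2a)}+de^{-t}.\tag{3}$$

**Comparison with the original bound.** Let $\alpha'=3\alpha-2\beta\le\alpha$ and $C_0=2(36\sqrt2)^{2r(2d+1)}\ge7^{rd}$. For $\alpha'>0$, XZBB's Theorem 6 bounds the same error by $16\lambda s/\kappa+128\lambda/(\alpha'\sigma_r(U_p^*))$, except with probability at most

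$$C_0e^{-\frac{\lambda^2n_p}{8\beta\sigma_p^2d}}+2d^2e^{-\frac\tau{8L^2a}}+d\max_je^{-x(\Psi_j)^2}+d\max_je^{-x(\Phi_j)^2}+C_0e^{-\frac{L^2\sigma_r^2(U_p^*)\alpha'^2n_p}{2048\beta\sigma_p^2d}}.$$

Here $x(M)\ge0$ solves $\operatorname{tr}M+2\|M\|_Fx+2\|M\|x^2=\tau$. (They write this root in closed form; their use of it presupposes $\tau\ge\operatorname{tr}M$.) The choice $\rho=\lambda$ and $t=\min_{M\in\mathcal M}x(M)^2$ is admissible in our Theorem 3, and it gives both a smaller error bound and a smaller failure probability.

## B. Proof of Theorem 2

We begin with two lemmas.

**Lemma 1.** *If $R=I$ minimizes $\|V-UR\|_F$ over orthogonal $R$, then $U^TV$ is symmetric positive semidefinite, and*

$$\sigma_r(U)\|D\|_F\le\|W\|_F\le\sqrt2\,\|Z\|_F.$$

*Proof.* Take a full singular value decomposition $U^TV=\sum_ic_ix_iy_i^T$. Comparing $I$ with $R=\sum_ix_iy_i^T$ gives $\sum_ic_i\langle x_i,y_i\rangle\ge\sum_ic_i$. Hence $x_i=y_i$ whenever $c_i>0$, which proves the first claim.

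It follows that $S^TS\succeq U^TU$, which gives the left inequality. It also follows that $S^TD=V^TV-U^TU$ is symmetric, so

$$2\|Z\|_F^2-\|W\|_F^2=\operatorname{tr}(W^2)=\operatorname{tr}\big((S^TD)^2\big)\ge0.\qquad\square$$

**Lemma 2.** *If $w$ has variance factor $\Sigma\ne0$, then for all $t\ge0$,*

$$\mathbb E\exp\frac{\|w\|^2}{4\|\Sigma\|}\le\exp\frac{\operatorname{tr}\Sigma}{2\|\Sigma\|}\qquad\text{and}\qquad P\big(\|w\|^2>2\operatorname{tr}\Sigma+4t\|\Sigma\|\big)\le e^{-t}.$$

*The tail bound also holds for $\Sigma=0$, since then $w=0$ almost surely.*

*Proof.* Rescale so that $\|\Sigma\|=1$. Let $x_i\in[0,1]$ be the eigenvalues of $\Sigma$, and let $\xi$ be an independent standard Gaussian vector. Since $1-x/2\ge e^{-x}$ on $[0,1]$,

$$\mathbb Ee^{\|w\|^2/4}=\mathbb Ee^{\langle\xi,w\rangle/\sqrt2}\le\mathbb Ee^{\xi^T\Sigma\xi/4}=\prod_i(1-x_i/2)^{-1/2}\le e^{\operatorname{tr}\Sigma/2}.$$

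Markov's inequality gives the tail bound. $\square$

*Proof.* (Theorem 2) Take $U=U_p^*R_p$, $V=\widehat U_p$ and $G=G_p$. Let

$$K=\{Y\in\mathbb R^{d\times r}:\|Y\|\le1\},\qquad N=\max_{Y\in K}\|GY\|_F.$$

Since $W$ has rank at most $r$, we have $W=WYY^T$ for some $Y\in K$ with orthonormal columns. Lemma 1, identity (1) and $f_p(V)\le f_p(U)$ give

$$\frac\alpha2\|W\|_F^2\le\alpha\|Z\|_F^2\le\frac1{n_p}\|\mathcal A_p(Z)\|^2\le\langle G,W\rangle=\langle GY,WY\rangle\le N\|W\|_F.$$

Thus $\|W\|_F\le2N/\alpha$, and by Lemma 1 again,

$$\eta\le\sqrt d\,\|D\|_F\le\frac{2\sqrt d\,N}{\alpha\sigma_r(U_p^*)}.\tag{4}$$

It remains to bound $N$. For fixed $Y\in K$ and $H\in\mathbb R^{d\times r}$,

$$\langle GY,H\rangle=\frac1{n_p}\big\langle\epsilon_p,\mathcal A_p(HY^T+YH^T)\big\rangle.$$

The argument of $\mathcal A_p$ has rank at most $2r$ and Frobenius norm at most $2\|H\|_F$. So $GY$, viewed in $\mathbb R^{rd}$, has variance factor $vI$ with $v=4\beta\sigma_p^2/n_p$. By Lemma 2, the convex function $\varphi(Y)=\exp(\|GY\|_F^2/(4v))$ satisfies $\mathbb E\varphi(Y)\le e^{rd/2}$.

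Let $Y_0$ attain $N$. The set $K'=\frac34Y_0+\frac14K$ lies in $K$, occupies a fraction $4^{-rd}$ of its volume, and has centroid $\frac34Y_0$. By Jensen's inequality,

$$e^{N^2/(8v)}\le\varphi(\tfrac34Y_0)\le\frac1{\operatorname{vol}K'}\int_{K'}\varphi\le\frac{4^{rd}}{\operatorname{vol}K}\int_K\varphi.$$

Taking expectations gives $\mathbb Ee^{N^2/(8v)}\le(4\sqrt e)^{rd}\le7^{rd}$. By Markov's inequality, $P(N>2\rho/\sqrt d)\le7^{rd}e^{-\rho^2/(2vd)}$. Together with (4), this proves the theorem. $\square$

## C. Proofs of Theorems 1 & 3

In this appendix, $G=G_g$. We first bound the second-stage error deterministically.

**Lemma 3.** *Suppose that, for all $j$ and $k$,*

$$\|G^jU_g^*\|\le\lambda/\sqrt{32}\qquad\text{and}\qquad2L|G_{jk}|\le\lambda/\sqrt{32}.\tag{5}$$

*Then $\|\widehat U_g-U_g^*R_p\|_{2,1}\le12\lambda s/\kappa+24\eta$.*

*Proof.* Take $U=U_g^*R_p$ and $V=\widehat U_g$, and let $q=\|\mathcal A_g(Z)\|/\sqrt{n_g}$. We have $\|U-\widehat U_p\|_{2,1}\le L+\eta$, so $\|D\|_{2,1}\le3L+\eta$. If $\eta\ge L/2$, this is at most $7\eta$ and we are done. Otherwise, $\|D\|_{2,1}\le\frac72L$ and $U$ is feasible in the second stage. Optimality of $V$ and identity (1) then give

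$$q^2\le\langle GS,D\rangle+\lambda\big(\|U-\widehat U_p\|_{2,1}-\|V-\widehat U_p\|_{2,1}\big).\tag{6}$$

Consider the noise term. Since $G^jS=2G^jU_g^*R_p+\sum_kG_{jk}D^k$, condition (5) gives

$$\|G^jS\|\le\left(2+\tfrac74\right)\lambda/\sqrt{32}\le\tfrac23\lambda.$$

Hence $\langle GS,D\rangle\le\frac23\lambda\|D\|_{2,1}$.

Next, consider the difference of norms in (6). A row $j\in J$ contributes at most $\|D^j\|$. A row $j\notin J$ contributes at most $2\|U^j-\widehat U_p^j\|-\|D^j\|$, and for such a row $U^j=(U_p^*R_p)^j$. The difference is therefore at most $2\|D_J\|_{2,1}-\|D\|_{2,1}+2\eta$.

Finally,

$$\|D_J\|_{2,1}\le\tfrac18\|D\|_{2,1}+q\sqrt{s/\kappa}.\tag{7}$$

Indeed, if the first term alone is not an upper bound, then Assumption 2 applies to $\Delta=DR_p^T$ and shows that the second term is.

Substituting these three bounds into (6), and using $1-\frac23-\frac14=\frac1{12}$, we obtain

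$$\frac\lambda{12}\|D\|_{2,1}\le2\lambda q\sqrt{s/\kappa}-q^2+2\lambda\eta\le\frac{\lambda^2s}\kappa+2\lambda\eta.\qquad\square$$

*Proof.* (Theorem 3) By Lemma 3 and Theorem 2, it suffices to bound the probability that (5) fails by the last two terms of (3).

Since $(x+y)(x+y)^T\preceq2xx^T+2yy^T$, the vector $G^jU_g^*$ has variance factor $\Sigma=2\sigma_g^2(\Psi_j+\Phi_j)/n_g$. By the choice of $t$,

$$2\operatorname{tr}\Sigma+4t\|\Sigma\|\le8\sigma_g^2\tau/n_g=\lambda^2/32.$$

By Lemma 2, each row condition in (5) therefore fails with probability at most $e^{-t}$.

Likewise, the scalar $2LG_{jk}$ has variance factor $16L^2\sigma_g^2a/n_g$. By the moment bound in Lemma 2 and Markov's inequality, each entry condition fails with probability at most $\sqrt e\,e^{-\tau/(8L^2a)}$. Since $\sqrt e<2$, a union bound over the $d$ rows and $d^2$ entries finishes the proof. $\square$

*Proof.* (Theorem 1) Let $e_j$ denote the standard basis vectors. Applying the definition of $\gamma$ to $e_je_k^T$ gives $a\le\gamma$. Applying it to $e_j(U_g^*x)^T$ and its transpose, for unit vectors $x$, gives $\|M\|\le\gamma\sigma_1^2(U_g^*)$ for all $M\in\mathcal M$. Also, $\operatorname{tr}M\le r\|M\|$.

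For any $\lambda\ge\lambda_g$, we may therefore take $t=\log(5d/\delta)$ and $\rho=\lambda_p$ in Theorem 3. Each term of (3) is then at most $\delta/5$, which proves (2).

To bound $\ell$, keep $U=U_g^*R_p$ and $V=\widehat U_g$, and let $E=U_g^*R_{(V,U_g^*)}-U$. Definition 1 gives $\|D-E\|_F\le\|D\|_F$. Since $E=\Pi E$, each row of $E$ has norm at most $\sqrt{\mu r/d}\,\|E\|_F$. Hence

$$\|E\|_F^2\le2\langle D,E\rangle\le2\sqrt{\mu r/d}\,\|E\|_F\|D\|_{2,1},$$

and so

$$\ell(\widehat U_g,U_g^*)=\|D-E\|_{2,1}\le\|D\|_{2,1}+\sqrt d\,\|E\|_F\le(1+2\sqrt{\mu r})\|D\|_{2,1}.\qquad\square$$

## D. Discussion of the Coherence Factor

XZBB pass from their Theorem 6 to their Theorem 3 using the inequality $\ell(\widehat U_g,U_g^*)\le\|\widehat U_g-U_g^*R_p\|_{2,1}$. However, Frobenius alignment can spread an error in one row over all $d$ rows. We show that this happens for the estimator itself.

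**Proposition 1.** *There is a sequence of instances with $d\to\infty$ and $\delta=1/2$ that satisfy all the hypotheses of XZBB's Theorem 3 and have the following properties. The parameters $s,r,L,\alpha,\beta,\gamma,\kappa$ and the singular values of $U_g^*$ and $U_p^*$ do not depend on $d$. The rate in (2) is $\mathcal O(\lambda_0)$, and $\mu=d/4$. Yet, with probability at least $4/5$,*

$$\ell(\widehat U_g,U_g^*)\ge c\sqrt d\,\lambda_0$$

*for an absolute constant $c>0$.*

*Proof.* Let $r=2$ and $d=2m+1$, with $m$ large. Let $B\in\mathbb R^{2m\times2}$ consist of $m$ stacked copies of $I_2/\sqrt m$, so that $B^TB=I$. Set

$$U=U_g^*=\begin{bmatrix}(1,\ 0)\\B\end{bmatrix},\qquad U_p^*=\begin{bmatrix}(1,\ -1)\\B\end{bmatrix}.$$

Then $J=\{1\}$, $U^TU=\operatorname{diag}(2,1)$ and $\mu=d/4$. The singular values of $U_p^*$ are $\sqrt3$ and $1$, and we take $L=1$.

In both domains, use the $d^2$ sensing matrices $d\,e_je_k^T$, so that $\alpha=\beta=\gamma=1$. Let the gold noise be standard Gaussian. Let the proxy noise be zero, which is $\sigma_p$-subgaussian with $\sigma_p=1/d$. Both $\lambda=\lambda_0$ and the rate in (2) then have order $\sqrt{\log d}/d$. In particular, XZBB's condition $\lambda_0\le1/16$ holds for large $d$.

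*Compatibility.* Suppose $\|\Delta_{J^c}\|_{2,1}\le7\|\Delta^1\|$. Let $Q=R_{(U+\Delta,U)}$ and $H=\Delta-U(Q-I)$. The last $2m$ rows give $Q-I=B^T(\Delta_{J^c}-H_{J^c})$. Combining this with the first row,

$$\|\Delta^1\|\le\|H\|_F+\|Q-I\|_F\le2\|H\|_F+7\|\Delta^1\|/\sqrt m.$$

For $m\ge196$, we get $\|\Delta^1\|\le4\|H\|_F$. Lemma 1, applied to $UQ$ and $U+\Delta$, now yields Assumption 2 with $\kappa=1/32$.

*The penalty biases the first row.* The proxy fit is exact, so $\eta=0$. After rotating both estimates, we may assume $R_p=I$. Let $V=\widehat U_g$ and $G=G_g$. By Appendix C, event (5) has probability at least $1-2\delta/5=4/5$. On this event, Lemma 3 gives $\|D\|_{2,1}\le384\lambda$, and hence

$$U^TD=e_1D^1+B^TD_{J^c}=e_1D^1+o(\lambda).\tag{8}$$

Since $\|V-U_p^*\|_{2,1}\to1$, the constraint is inactive. Since $(V-U_p^*)^1\to(0,1)$, the objective is differentiable in $V_{12}$. By (1), stationarity in this entry reads

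$$4(ZV)_{12}-2(GV)_{12}+\lambda(1+o(1))=0.$$

We have $ZV=DU^TU+UD^TU+\mathcal O(\lambda^2)$, so (8) gives $(ZV)_{12}=D_{12}+o(\lambda)$. Condition (5) gives $|(GV)_{12}|\le\lambda/\sqrt{32}+\mathcal O(\lambda^2)$. Thus $|D_{12}|\ge\lambda/8$ for large $d$.

*Realignment spreads the bias.* Let $C=U^TV$, and now let $Q=R_{(V,U)}$. By (8), for large $d$ we have $\|C-C^T\|_F\ge\lambda/8$ and $\|C\|\le5/2$. Lemma 1 shows that $Q^TC$ is symmetric, so

$$\lambda/8\le\|C-C^T\|_F=\|(I-Q)^TC-C^T(I-Q)\|_F\le5\|Q-I\|_F.$$

Finally, $\|B(Q-I)\|_{2,1}\ge\sqrt m\,\|Q-I\|_F$, and therefore

$$\ell(\widehat U_g,U_g^*)=\|D-U(Q-I)\|_{2,1}\ge\left(\frac{\sqrt m}{40}-384\right)\lambda.\qquad\square$$
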